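# Second-Order Cone Relaxation of Planar Sensor Network Localization Is Complete for Convex Quadratic Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second-order cone programming (SOCP) relaxation of sensor network localization is valued for its simple form and for its ability to single out sensors that it positions uniquely. We study its worst-case complexity in the plane, for arbitrary graphs with rational anchors and rational squared distances. Deciding whether its optimal value is zero is shown to be polynomial-time equivalent to deciding feasibility of an arbitrary system of convex quadratic inequalities. Even with exact distances, it is PosSLP-hard to decide whether a given sensor is uniquely positioned, and PosSLP-hard to locate a uniquely positioned sensor within a fixed fraction of the size of the region. Attaining a nearly optimal objective value to high accuracy is as hard as sparse linear programming, under a nearly linear time reduction. The main tool is a method for evaluating arithmetic circuits with networks whose edges are all in tension. The networks we construct are not generic, may have coincident sensors, and are not defined by a radio range.

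**Key words.** Sensor network localization, second-order cone program, convex quadratic inequalities, PosSLP, equilibrium stress, error bound.

## 1 Introduction

In sensor network localization, the positions of the nodes of a network must be recovered from a few known positions and some pairwise distances. We consider the following planar version.

> A *network* has sensors $1,\dots,m$, anchors $m+1,\dots,n$ at given points $x_{m+1},\dots,x_n\in\mathbb Q^2$, and a set $\mathcal A$ of edges. Each edge has a length $d_{ij}>0$, specified by the rational number $d_{ij}^2$. Find sensor positions $x_1,\dots,x_m$ with $\|x_i-x_j\|=d_{ij}$ for all $(i,j)\in\mathcal A$.

Allowing for measurement errors leads to

$$\upsilon_{\rm opt}=\min_{x_1,\dots,x_m}\sum_{(i,j)\in\mathcal A}\big|\,\|x_i-x_j\|^2-d_{ij}^2\,\big|. \tag{1}$$

We call the distances *exact* if $\upsilon_{\rm opt}=0$. The problem is NP-hard [15], and much work has gone into its convex relaxations. The semidefinite programming (SDP) relaxation of Biswas and Ye [3] was analyzed by So and Ye [17]. Building on Doherty et al. [7], Tseng [19] studied the SOCP relaxation

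$$\upsilon_{\rm socp}=\min\Big\{\sum_{(i,j)\in\mathcal A}|y_{ij}-d_{ij}^2| \;:\; y_{ij}\ge\|x_i-x_j\|^2\ \ \forall (i,j)\in\mathcal A\Big\}. \tag{2}$$

Eliminating the $y_{ij}$ gives

$$\upsilon_{\rm socp}=\min_{x_1,\dots,x_m}\sum_{(i,j)\in\mathcal A}\big[\|x_i-x_j\|^2-d_{ij}^2\big]_+ . \tag{3}$$

Thus each edge acts as a cable, which may be slack but should not be stretched. A sensor is *uniquely positioned* if it has the same position in every solution of (2). With exact distances, that position is the true one. Tseng showed that these sensors can be read off from a relative interior solution, and proposed (2) as a preprocessor that locates them. He also asked whether fast network flow methods, which solve (3) on the line, extend to the plane.

Is (2) easier than general convex quadratic optimization? Can the uniquely positioned sensors be found and located in polynomial time? We prove three results.

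- **Uniquely positioned sensors (Theorem 1).** For networks with exact distances, it is PosSLP-hard to decide whether a given sensor is uniquely positioned, or whether (2) has a unique solution. It is also PosSLP-hard to locate a uniquely positioned sensor with error below $1/500$, when all anchors lie in a unit square.
- **Completeness (Theorem 2).** Deciding whether $\upsilon_{\rm socp}=0$ is polynomial-time equivalent to deciding whether a rational system of convex quadratic inequalities has a solution.
- **Objective values (Theorem 3).** Finding an approximate solution of a feasible sparse linear system of inequalities, given a bound on the size of a solution, reduces in nearly linear time to minimizing (3) to high accuracy.

Here PosSLP is the problem of deciding whether an arithmetic circuit, built from the constant $1$ with $+,-,\times$, has a positive value. It captures polynomial-time computation with unit-cost exact arithmetic, and it is not known to be in NP [1]. On the line, by contrast, the condition $\upsilon_{\rm socp}=0$ is a system of difference constraints.

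These are worst-case results. Our graphs are not determined by a radio range, the true positions are special and may coincide, and the edge lengths vary over exponentially many scales. In the location result, sensors other than the designated one need not be uniquely positioned. There is no conflict with the polynomial convergence of interior-point methods. Those methods make the objective value small, and Section 2 shows how little this can say about positions.

Universality is well known for networks of rigid bars, from Kempe [10] and Kapovich and Millson [9] to Schaefer [16]. Those constructions use compression as well as tension, so their constraints are not preserved by the relaxation. For cables, a path between two anchors compares a sum of square roots with a rational number, and we know of no stronger published hardness result. Tarasov and Vyalyi [18] proved that general SDP feasibility is PosSLP-hard. For recent upper bounds on such exact problems, see Meiburg [13].

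We borrow several ideas. Stresses as certificates of uniqueness come from Connelly [5], and the kite is a classical linkage. The distinction between small residuals and accurate solutions, and the amplification of small signals by square roots, follow Etessami and Yannakakis [8]. Arithmetic on very small quantities through Taylor expansions is used by Miltzow and Schmiermann [14]. Doubly exponential constants are combined with quantifier elimination by Bodirsky, Loho and Skomra [4]. Theorem 3 is in the spirit of [6, 11]. The new step, in Section 4, is to add and multiply using tension alone, with edge lengths that do not depend on the values being computed.

Throughout, we identify $\Re^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit. A *placement* assigns positions to the sensors. The *excess* of an edge is $\|x_i-x_j\|^2-d_{ij}^2$, and a placement is *feasible* if no edge has positive excess. When $\upsilon_{\rm socp}=0$, the solutions of (3) are exactly the feasible placements. Constants in $O(\cdot)$ are absolute.

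## 2 An Illustrative Example

Take anchors at $(-1,0)$, $(1,0)$ and $(0,2)$. Join sensor 1 to the first two anchors, and join sensor 2 to sensor 1 and to the third anchor. Give all four edges length $1$. The only feasible placement is $x_1=(0,0)$, $x_2=(0,1)$.

For small $h>0$, consider instead

$$x_1=(0,2h),\qquad x_2=\big(\sqrt{2h-h^2},\,1+h\big).$$

The two edges at sensor 2 have excess $0$, and the other two have excess $4h^2$. Yet sensor 2 has moved by more than $\sqrt h$, which is of the order of the fourth root of the largest excess.

This contradicts Proposition 6 and Corollary 1 of [19] (numbered as in the July 2006 manuscript), which bound the error by a multiple of the square root of the largest excess. The proof there replaces sensors treated at an earlier stage by their true positions, and this changes the later excesses at first order. Square roots can in fact compound here, as they do for general convex quadratic inequalities [20].

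The example suggests two devices.

- A uniquely positioned sensor can serve as an anchor for further sensors.
- A straight pair of edges converts a slack $h$ into a sideways motion of order $\sqrt h$.

We use the first to compute a doubly exponentially small number, and the second to make its sign visible.

## 3 Taut Networks and Frames

To *subdivide* a network is to replace each edge by two edges of half the length, meeting at a new sensor. The feasible placements of the old network are exactly the restrictions of those of the new one. Moreover, each extends to a placement in which every excess is zero. Hence subdividing a feasible network gives one with exact distances. It also removes parallel edges and edges between anchors, so we may allow these in our constructions.

Call a network *taut* if it has exactly one feasible placement and all excesses vanish there. Subdivision preserves tautness. A taut network *holds* a point if one of its nodes is located at that point. The following is the standard stress argument [5].

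**Lemma 1** *Add to a taut network some sensors with intended positions $\bar x_i$, and some edges whose lengths are the intended distances, the old nodes keeping their positions. Suppose each new sensor is connected to an old node by a path of new edges, and there are weights $\omega_{ij}>0$ on the new edges with*

$$\sum_j\omega_{ij}(\bar x_i-\bar x_j)=0\qquad\text{for every new sensor } i .$$

*Then the enlarged network is taut.*

**Proof.** The intended placement is feasible. Let $x$ be any feasible placement and put $v=x-\bar x$. Then $v$ vanishes at the old nodes. Summing over the new edges, the terms linear in $v$ cancel, so

$$0\ge\sum\omega_{ij}\big(|x_i-x_j|^2-|\bar x_i-\bar x_j|^2\big)=\sum\omega_{ij}|v_i-v_j|^2 .$$

Connectivity gives $v=0$. ■

The intended positions below will have exponentially many bits. Our reductions never compute them or the weights. They compute only the squared edge lengths.

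Let $w_1,\dots,w_r$ be nonzero complex numbers with known rational squared moduli. We always have $r\le5$. A taut network *frames* the list $(w_1,\dots,w_r)$ at the rational scale $\rho>0$ if it has designated nodes at the $4^r$ points

$$\rho\sum_{k=1}^r(\pm1\pm\mathrm i)\,w_k .$$

No independence of the $w_k$ is assumed.

**Lemma 2** *Suppose $(w_1,\dots,w_r)$ is framed at scale $\rho$. Let $u_1,\dots,u_r\in\mathbb Q[\mathrm i]$ have real and imaginary parts in $[-\rho,\rho]$. By adding $O(4^r)$ sensors and edges we obtain a taut network that holds $\sum_k u_kw_k$.*

**Proof.** Use induction on the number of the $2r$ real coefficients that lie strictly between $-\rho$ and $\rho$. If there are none, the point is already held. Otherwise choose one such coefficient $s$, belonging to $w_k$. Replacing $s$ by $\rho$ and by $-\rho$ gives two points that can be held by induction. The desired point lies strictly between them, at squared distances $(\rho\mp s)^2|w_k|^2$. Join it to both and apply Lemma 1. ■

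We say that an operation on frames has *bounded cost* if it has the following three properties. It adds a bounded number of sensors and edges. It produces a frame whose scale is the smallest input scale divided by a fixed power of $2$. It computes the new squared lengths from the scales by a bounded number of rational operations.

Old frames remain usable, and a sequence of $k$ such operations takes time polynomial in $k$. By Lemma 2, we can pass at bounded cost from a framed list to any list of fixed $\mathbb Q[\mathrm i]$-linear combinations of its entries, provided these are nonzero and have known rational squared moduli.

## 4 Arithmetic with Taut Networks

For real $t$ and nonreal $p\in\mathbb Q[\mathrm i]$, let

$$B_p=B_p(t)=\frac{1-\bar pt}{1-pt},\qquad\text{so that }|B_p|=1 .$$

In particular, $z=B_{\mathrm i}(t)$ equals $e^{\mathrm i\theta}$ with $t=\tan(\theta/2)$. For distinct $p$ and $q$, put $\beta(p,q)=(q-\bar p)/(q-p)$. Then

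$$B_pB_q=\beta(p,q)B_q+\beta(q,p)B_p+1-\beta(p,q)-\beta(q,p). \tag{4}$$

Indeed, the difference of the two sides has no poles, is bounded at infinity, and vanishes at $t=0$.

We use pairs $q=s-\mathrm iy$, $q'=-s-\mathrm iy$ with

$$(s,y)=(1/4,\,1/2)\qquad\text{or}\qquad(s,y)=(1/10,\,49/50). \tag{5}$$

Both choices satisfy $s^2(2+y)<y(1-y^2)$. Write

$$\alpha=\beta(q',q)=1-\mathrm iy/s,\qquad \beta=\beta(\mathrm i,q)=\frac{s+\mathrm i(1-y)}{s-\mathrm i(1+y)} .$$

Then $\beta(q,q')=\bar\alpha$ and $\beta(\mathrm i,q')=\bar\beta$. The number $\beta$ is a positive multiple of $s^2+y^2-1+2\mathrm is$, and

$$y(s^2+y^2-1+2\mathrm is)+2s(s-\mathrm iy)=s^2(2+y)-y(1-y^2)<0 .$$

Consequently,

$$0\in\operatorname{int}\operatorname{conv}\{1,\alpha,\beta\}. \tag{6}$$

Our first operation adds a nonlinear function of a framed angle to the frame.

**Lemma 3** *There is $t_0>0$ with the following property. Suppose a framed list contains $x$ and $xz$, where $|x|=1$, $z=B_{\mathrm i}(t)$ and $|t|\le t_0$. For either pair in (5), we can append $xB_q$, or $xB_{q'}$, to the list at bounded cost.*

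**Proof.** Put $h=xB_q$ and $h'=xB_{q'}$. Let $\equiv$ denote equality up to a fixed $\mathbb Q[\mathrm i]$-linear combination of $x$ and $xz$. By (4),

$$zh\equiv\beta h,\qquad zh'\equiv\bar\beta h',\qquad B_{q'}h=B_qh'\equiv\alpha h+\bar\alpha h'. \tag{7}$$

A vertex of the desired frame at scale $\rho'$ has the form $P=a+uh$. Here $a$ is a vertex of the old frame rescaled to $\rho'$, and $u=\rho'(\pm1\pm\mathrm i)$. Define

$$P'=P-uB_{q'}h/\alpha,\qquad u'=-u\bar\alpha/\alpha .$$

By (7), each of the four points

$$P-uh,\qquad P-uzh/\beta,\qquad P'-u'h',\qquad P'-u'zh'/\bar\beta$$

equals $a$ plus a combination of $x$ and $xz$ with coefficients in $\mathbb Q[\mathrm i]$ of size $O(\rho')$. If $\rho'$ is a small enough fixed fraction of the old scale, Lemma 2 lets us hold all four.

Add sensors at $P$ and $P'$. Join $P$ to the first two points, $P'$ to the last two, and $P$ to $P'$. The vectors from the neighbors of $P$ to $P$, and from the neighbors of $P'$ to $P'$, are respectively

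$$uh\cdot\{1,\ z/\beta,\ B_{q'}/\alpha\}\qquad\text{and}\qquad u'h'\cdot\{1,\ z/\bar\beta,\ B_q/\bar\alpha\}.$$

Their squared lengths are rational and independent of $t$.

At $t=0$, (6) shows that each triple in braces has $0$ in the interior of its convex hull. The same therefore holds for $|t|\le t_0$, if $t_0$ is small. Thus each sensor is in equilibrium under positive weights on its three edges. Rescale one set of weights so that the two agree on $PP'$, and apply Lemma 1.

Repeating this for each vertex appends $h$. Exchanging $q$ and $q'$ appends $h'$. ■

The second operation combines two angles that were computed separately. It uses two chains, one of which would hang in equilibrium under downward loads and the other under upward loads. In the sum of the two chains, each supplies the loads that the other needs.

**Lemma 4** *After decreasing $t_0$ if necessary, the following holds. If $(1,z_1)$ and $(1,z_2)$ are framed, where $z_k=B_{\mathrm i}(t_k)$ and $|t_k|\le t_0$, then $(1,z_1,z_2)$ can be framed at bounded cost.*

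**Proof.** Use the second pair in (5), and put $\gamma=\beta(q,\mathrm i)$, so that $\beta(q',\mathrm i)=\bar\gamma$. For $z=B_{\mathrm i}(t)$, let $L(z)$ be the chain of three edges that starts at $0$ and has successive edge vectors

$$z,\qquad(\beta/\gamma)B_q,\qquad -zB_q/\gamma .$$

By (4), its endpoint is a constant in $\mathbb Q[\mathrm i]$, and all its vertices are fixed combinations of $1,z,B_q$. At $t=0$ the edge vectors are

$$1,\qquad(12+5\mathrm i)/13,\qquad(-62+245\mathrm i)/13,$$

with directions $0^\circ$, $22.6^\circ$ and $104.2^\circ$ to one decimal place. Define $R(z)$ in the same way with $q',\bar\beta,\bar\gamma$. Its directions at $t=0$ are the negatives of these.

It suffices to frame $(1,z_1,(1+\mathrm i)z_2)$. A vertex of this frame is $a+u_1z_1+u_2z_2$, where

$$a,u_1\in\rho'\{\pm1\pm\mathrm i\},\qquad u_2\in2\rho'\{\pm1,\pm\mathrm i\}.$$

Thus $\psi=\arg(u_2/u_1)$ is $\pm45^\circ$ or $\pm135^\circ$. If $\psi>0$, take the chains $U=u_1L(z_1)$ and $V=u_2R(z_2)$. If $\psi<0$, take $U=u_1R(z_1)$ and $V=u_2L(z_2)$.

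At $t_1=t_2=0$, the six edge directions lie within an angle of less than $164^\circ$. For $\psi=45^\circ$, measured from $u_1$, they range from $-59.2^\circ$ to $104.2^\circ$. For $\psi=135^\circ$ they range from $0^\circ$ to $135^\circ$. The other two cases are mirror images. Also, one chain turns left at both interior vertices and the other turns right.

These properties persist for small $t_1,t_2$. We can therefore choose Cartesian coordinates in which both chains run from left to right, the slopes along $U$ strictly increase, and the slopes along $V$ strictly decrease.

Let $U_0,\dots,U_3$ and $V_0,\dots,V_3$ be the vertices, and put $P_{jk}=a+U_j+V_k$. If $k\in\{0,3\}$, then $V_k\in\mathbb Q[\mathrm i]$. In that case $P_{jk}$ can be held by applying Lemmas 3 and 2 to the frame $(1,z_1)$, provided $\rho'$ is small enough. The case $j\in\{0,3\}$ is symmetric. Add sensors at the four remaining points $P_{jk}$, $j,k\in\{1,2\}$, and join each to its four neighbors in the grid. The squared lengths are rational and independent of $t_1,t_2$.

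Let $\mu_j$ be the reciprocal of the horizontal extent of $U_jU_{j+1}$, and define $\nu_k$ likewise for $V$. For $j,k\in\{1,2\}$,

$$\mu_{j-1}(U_j-U_{j-1})+\mu_j(U_j-U_{j+1})=(0,-a_j),$$
$$\nu_{k-1}(V_k-V_{k-1})+\nu_k(V_k-V_{k+1})=(0,b_k),$$

where $a_j,b_k>0$ are the absolute changes of slope. Give $P_{jk}P_{j+1,k}$ the weight $b_k\mu_j$, and give $P_{jk}P_{j,k+1}$ the weight $a_j\nu_k$. The resultant at each new sensor is

$$b_k(0,-a_j)+a_j(0,b_k)=0 .$$

By Lemma 1, we hold $P_{11}=a+u_1z_1+u_2z_2$. ■

Call an angle $\theta$ *available* if $(1,e^{\mathrm i\theta})$ is framed. If $e^{\mathrm i\theta}\in\mathbb Q[\mathrm i]$, this can be arranged with anchors alone. In particular, $0$ is available. We start such frames at scale $1/16$, so their anchors lie in the unit disk.

**Lemma 5** *There is $\theta_0>0$ with the following property. If $\theta_1,\theta_2$ are available and $M=\max\{|\theta_1|,|\theta_2|\}\le\theta_0$, then at bounded cost we can make available angles*

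$$\theta_1\oplus\theta_2=\theta_1+\theta_2+O(M^2),\qquad \theta_1\ominus\theta_2=\theta_1-\theta_2+O(M^2),$$
$$\theta_1\otimes\theta_2=\theta_1\theta_2+O(M^3).$$

**Proof.** Put $z_k=e^{\mathrm i\theta_k}$ and frame $(1,z_1,z_2)$ by Lemma 4. Apply Lemma 3 twice, with $x=z_1$, $z=z_2/z_1$ and the first pair in (5), to append $z_1B_q$ and $z_1B_{q'}$. By (4), the unit numbers $z_2B_{q'}$ and $z_1B_qB_{q'}$ are fixed combinations of the framed entries. Their arguments are therefore available.

Let $\varphi=\theta_2-\theta_1$ and $t=\tan(\varphi/2)$. Since $\arg B_q=-2\arctan\big(yt/(1-st)\big)$, we have

$$\arg B_q=-\frac\varphi2-\frac{\varphi^2}{16}+O(|\varphi|^3),\qquad \arg B_{q'}=-\frac\varphi2+\frac{\varphi^2}{16}+O(|\varphi|^3).$$

The two available arguments are thus

$$F(\theta_1,\theta_2)=\frac{\theta_1+\theta_2}2+\frac{(\theta_1-\theta_2)^2}{16}+O(M^3),\qquad G(\theta_1,\theta_2)=2\theta_1-\theta_2+O(M^3).$$

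Define

$$\theta_1\oplus\theta_2=G(F(\theta_1,\theta_2),0),\qquad\theta_1\ominus\theta_2=\theta_1\oplus G(0,\theta_2),\qquad S(\theta)=F(\theta,G(0,\theta)).$$

The first two have the required expansions, and $S(\theta)=\theta^2/4+O(|\theta|^3)$. Finally, set

$$\theta_1\otimes\theta_2=S(\theta_1\oplus\theta_2)\ominus S(\theta_1\ominus\theta_2).$$

This equals $\theta_1\theta_2+O(M^3)$. All intermediate angles are $O(M)$, so Lemmas 3 and 4 apply if $\theta_0$ is small. ■

Fix a sufficiently small $\epsilon_0>0$ with $e^{\mathrm i\epsilon_0}\in\mathbb Q[\mathrm i]$, and put $\epsilon_{k+1}=\epsilon_k\otimes\epsilon_k$. Then $\epsilon_k^2/2\le\epsilon_{k+1}\le2\epsilon_k^2$, so for an absolute constant $c$,

$$2^{-c2^k}\le\epsilon_k\le2^{-2^k}. \tag{8}$$

The angles $\epsilon_0,\dots,\epsilon_k$ can be made available in time polynomial in $k$.

**Proposition 1** *Given an arithmetic circuit with $g$ gates and value $V\ne0$, we can construct in polynomial time a taut network, with anchors in the unit disk, in which an angle $\theta$ is available such that*

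$$\operatorname{sign}\theta=\operatorname{sign}V,\qquad 2^{-2^{O(g)}}\le|\theta|\le1 .$$

**Proof.** Let the gate values be $V_1=1,V_2,\dots,V_g=V$. Their absolute values are at most $R=2^{2^g}$. Put $u_1=\epsilon_k$, with $k$ chosen below, and $u_{j+1}=u_j^2$. At stage $j$ we make available angles $\theta_{j1},\dots,\theta_{jj}$ with

$$|\theta_{jl}/u_j-V_l|\le e_j .$$

Begin with $\theta_{11}=\epsilon_k$ and $e_1=0$. For $l\le j$, set $\theta_{j+1,l}=\theta_{jl}\otimes\theta_{j1}$. According as $V_{j+1}$ is $V_aV_b$, $V_a+V_b$ or $V_a-V_b$, let $\theta_{j+1,j+1}$ be

$$\theta_{ja}\otimes\theta_{jb},\qquad(\theta_{ja}\oplus\theta_{jb})\otimes\theta_{j1},\qquad(\theta_{ja}\ominus\theta_{jb})\otimes\theta_{j1}.$$

As long as $e_j\le1$ and $Ru_1$ is small enough, Lemma 5 allows us to take $e_{j+1}=CRe_j+CR^3u_1$, with an absolute constant $C\ge1$. Hence $e_j\le(2CR)^{g+3}u_1$. By (8), a choice $k=3g+O(1)$ makes this at most $1/2$ and keeps all angles within the range of Lemma 5.

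Since $V$ is a nonzero integer, $\theta=\theta_{gg}$ has the sign of $V$, and $|\theta|\ge u_g/2$. We used $O(g^2)$ operations of bounded cost. ■

## 5 Identifying and Locating Uniquely Positioned Sensors

We now amplify the sign of $\theta$ with the second device of Section 2.

**Theorem 1** *Given an arithmetic circuit with value $V$, we can construct in polynomial time three planar networks, with rational anchors in $[-\frac12,\frac12]^2$ and rational squared distances, having the following properties.*

**(a)** *The first has exact distances. If $V>0$, then (2) has a unique solution. If $V\le0$, then sensor 1 is not uniquely positioned.*

**(b)** *The second has exact distances, and sensor 1 is uniquely positioned. Its position is $(0,1/500)$ if $V>0$, and $(0,-1/500)$ if $V\le0$.*

**(c)** *The third has $\upsilon_{\rm socp}=0$ if and only if $V>0$.*

**Proof.** Apply Proposition 1 to a circuit for $2V-1$ or for $1-2V$. Let $\rho\le1/16$ be the scale of the resulting frame, and hold the point $\rho e^{\mathrm i\theta}$. Join a new sensor $Y_0$ by edges of length $\rho$ to this point and to anchors at $-\rho$ and $\mathrm i\rho$. The position $Y_0=0$ gives all three edges excess zero.

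If $\theta<0$, then $0$ is interior to the triangle formed by the three neighbors. By Lemma 1 the network is taut, and we call it *locked*.

If $\theta>0$, we call it *free*. In this case $Y_0=\rho(e^{\mathrm i\theta}-1)$ is also feasible. Its distance to each of the first two neighbors is $\rho$, and its squared distance to the third is $\rho^2(3-2\cos\theta-2\sin\theta)\le\rho^2$.

Using the circuit for $1-2V$, with $Y_0$ as sensor 1, gives (a) apart from the final normalization below.

Next let $e_j=\mathrm i^{\,j+1}$, $b_0=0$ and $b_{j+1}=b_j+e_j$. For $j=0,\dots,k-1$, join a new sensor $Y_{j+1}$ by unit edges to $Y_j$ and to an anchor at $b_j+2e_j$. In the locked case, $Y_j=b_j$ for all $j$.

In the free case, put $h_0=\rho\sin\theta$ and $h_{j+1}=\sqrt{h_j}/4$. Then $h_j\le h_{j+1}\le1/16$. We claim that there is a feasible placement with

$$Y_j=b_j+(h_j+\mathrm il_j)e_j,\qquad|l_j|\le h_j .$$

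The displaced position of $Y_0$ has this form, with $l_0=\rho(1-\cos\theta)$. Given $Y_j$, set

$$Y_{j+1}=b_{j+1}+(h_j/2+\mathrm ih_{j+1})e_j .$$

This has the required form, with $l_{j+1}=-h_j/2$. Its squared distances to $Y_j$ and to the anchor are both at most

$$(1-h_j/2)^2+(2h_{j+1})^2=1-\tfrac34h_j+\tfrac14h_j^2<1 .$$

This proves the claim.

We have $16h_{j+1}=\sqrt{16h_j}$. By the lower bound in Proposition 1, we can choose a multiple $k$ of $4$, polynomial in the circuit size, such that $h_k\ge1/32$ in the free case. Note that $b_k=0$ and $e_k=\mathrm i$. The squared distance from $Y_k$ to the point $1.02\,\mathrm i$ is then at most

$$(1.02-1/32)^2+1/256<1 .$$

In the locked case that distance is $1.02$. So for (c), use the circuit for $2V-1$, and join $Y_k$ to an anchor at $1.02\,\mathrm i$ by a unit edge.

For (b), let $c=1.01\,\mathrm i$. Take the construction for $2V-1$, together with the construction for $1-2V$ rotated by $180^\circ$ about $c$. Join a new sensor $Z$ by unit edges to both copies of $Y_k$, and by an edge of length $0.01$ to an anchor at $c$. Exactly one copy is locked.

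If the first copy is locked, then $Z$ lies in two externally tangent disks, so $Z=c-0.01\,\mathrm i$. The rotated copy is free and, by the preceding estimate, admits this position. If the second copy is locked, the symmetric argument gives $Z=c+0.01\,\mathrm i$. Let $Z$ be sensor 1.

In all three constructions, translate $c$ to the origin, scale by $1/5$, and subdivide. The anchors now lie in the stated square, and the feasible networks have exact distances. ■

Thus a polynomial-time algorithm that locates a given uniquely positioned sensor with error below $1/500$, on networks with exact distances and anchors in the unit square, would put PosSLP in P. This applies to any algorithm, whether or not it works by solving (2). By [19, Proposition 1], the sensor in (b) is also uniquely positioned by the SDP relaxation.

## 6 Enforcing an Inequality

The networks in Section 4 compute with quantities that are fixed. To represent the variables of an optimization problem, we use small displacements of sensors that are free to move.

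Let $X_1,\dots,X_r$ be nodes, not necessarily distinct, with positions $X_l=(y_l,y_l')$. We want to enforce

$$\sum_{l=1}^r\phi_l(y_l)\ge0. \tag{9}$$

Each term is of one of the following types, and at most one is of the third type.

1. $\phi_l(y)=a_ly$, with $a_l$ a nonzero rational.
2. $\phi_l(y)=a_ly$, with $a_l=\tan\theta$ for an available angle $\theta\in(0,\pi/4]$.
3. $\phi_l(y)=\sqrt y$.

List the terms with negative coefficients first, say for $l\le r_0$. Put the root term, if there is one, at $l=r_0+1$. Let $H\ge1$ bound all $|a_l|$, and set

$$K=10^5r^6H^3,\qquad s_l=2(l-r_0)-1\quad(l=0,\dots,r+1).$$

The *bridge* for (9) has the following nodes, each with a base position.

- Nodes $P_l$ at $(s_l,s_l^2)$. These are anchors for $l=0$ and $l=r+1$, and sensors otherwise.
- Sensors $C_l$ at $(s_l,0)$, for $l=1,\dots,r$.
- Fixed nodes $G_l$ at $(s_l,0)+g_l$. For the three types, $g_l$ is $(a_l,-1)$, $(\sin\theta,-\cos\theta)$ and $(1,0)$, respectively.

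For types 1 and 3, $G_l$ is an anchor. For type 2 it is the point $s_l-\mathrm ie^{\mathrm i\theta}$, which we hold by Lemma 2 after scaling up the network that provides $\theta$.

The edges are $P_lP_{l+1}$, $P_lC_l$, $C_lG_l$ and $C_lX_l$. Their lengths are the distances between base positions, where each $X_l$ has base position $0$. All these lengths are at least $1$ and have rational squares.

**Lemma 6** *Suppose the nodes $G_l$ are at their base positions.*

**(a)** *Suppose no edge of the bridge has positive excess, and $y_l'\le0$ for the root term. Then $y_l\ge0$ for that term, and (9) holds. If all terms are of type 1, then every placement satisfies $\sum_la_ly_l\ge-H\xi$, where $\xi$ is the sum of the positive excesses of the bridge.*

**(b)** *Let $0<\delta\le1/K$. Suppose $\|X_l\|\le\delta$ for all $l$, and $\sum_l\phi_l(y_l)\ge K\delta^2$. For the root term, suppose also that $\|X_l\|\le\delta^2$ and $\sqrt{y_l}\ge K\delta^2$. Then the sensors of the bridge can be placed so that none of its edges has positive excess.*

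**Proof.** An edge with base vector $D$ and relative displacement $v$ has excess $2D^Tv+\|v\|^2$. Let $(u_l,w_l)$ be the displacement of $C_l$, and $(\tilde u_l,\tilde w_l)$ that of $P_l$. The edge $P_lP_{l+1}$ has base vector $2(1,m_l)$, where $m_l=4(l-r_0)$. Since $P_0$ and $P_{r+1}$ are anchors,

$$\sum_{l=0}^r\big[\tilde u_{l+1}-\tilde u_l+m_l(\tilde w_{l+1}-\tilde w_l)\big]=-4\sum_{l=1}^r\tilde w_l. \tag{10}$$

(a) Nonpositive excess implies $D^Tv\le0$. By (10), $\sum_l\tilde w_l\ge0$. The edge $P_lC_l$ gives $\tilde w_l\le w_l$.

For a linear term, $C_lG_l$ gives $w_l\le a_lu_l$. Since $a_l$ and $s_l$ have the same sign, $C_lX_l$ gives $a_lu_l\le a_ly_l$.

For the root term we have $s_l=1$, and these two edges give

$$w_l^2\le2u_l,\qquad(w_l-y_l')^2\le2(y_l-u_l).$$

Hence $y_l\ge0$. If $w_l>0$, then $y_l'\le0$ yields $2w_l^2\le2y_l$. Thus $w_l\le\phi_l(y_l)$ for every term, and (9) follows.

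For the last assertion, an edge with excess at most $\xi_e$, where $\xi_e\ge0$, has $D^Tv\le\xi_e/2$. The same chain of inequalities then loses at most $H\xi_e/2$ for each edge.

(b) Put $h=10^4r^4H^2\delta^2$, so that $h\le\delta$ and $K\delta^2=10r^2Hh$. For a linear term, set

$$u_l=y_l-h\operatorname{sign}a_l,\qquad w_l=a_lu_l-2Hh .$$

For the root term, set $u_l=y_l/2$ and $w_l=\sqrt{y_l}-h\ge0$. In both cases let $\tilde w_l=w_l-h$. Then

$$\tilde w_l\ge\phi_l(y_l)-4Hh,\qquad|\tilde w_l|\le5H\delta .$$

Choose $\tilde u_1,\dots,\tilde u_r$ successively so that the brackets in (10) with $l<r$ all equal $-5rh$. Since $\sum_l\tilde w_l\ge6r^2Hh$, the last bracket is at most $-24r^2h+5r^2h\le-5rh$.

We have $|m_l|\le4r$, so $|\tilde u_l|\le45r^2H\delta$. Every displacement therefore has norm at most $50r^2H\delta$, and $\|v\|^2\le h$ for every edge. Apart from the edges $C_lG_l$ and $C_lX_l$ of the root term, our choices give $D^Tv\le-h\|D\|\le-h$. These edges have negative excess.

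The two remaining edges have squared length at most $(1-y_l/2)^2+(w_l+\delta^2)^2$. This is at most $1$, because

$$w_l+\delta^2\le\sqrt{y_l}-\delta^2\le\sqrt{y_l}\,(1-y_l/4)\le\sqrt{y_l-y_l^2/4}\,.\qquad■$$

## 7 Completeness for Convex Quadratic Feasibility

Consider a system

$$f_i(x)\le0,\qquad i=1,\dots,p,\qquad x\in\Re^N, \tag{11}$$

where the $f_i$ are convex quadratic functions with rational coefficients. We first show that its solution set appears, magnified and with doubly exponential accuracy, in the solution set of a planar network.

**Proposition 2** *Given (11) and an integer $k$ in unary, we can construct in polynomial time a planar network with distinguished sensors $X_1,\dots,X_N$, for which there is $\lambda>0$ with the following properties. Here $y\in\Re^N$ denotes the vector of first coordinates of these sensors.*

**(a)** *Every feasible placement satisfies $f_i(y/\lambda)\le2^{-2^k}$ for all $i$.*

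**(b)** *Every solution $x$ of (11) with $\|x\|\le2^{2^k}$ equals $y/\lambda$ for some feasible placement.*

**Proof.** Multiplying $f_i$ by a positive integer only strengthens (a). By symmetric Gaussian elimination and clearing denominators, we may therefore assume that

$$f_i(x)=\sum_j\kappa_{ij}(\ell_{ij}^Tx)^2+b_i^Tx+c_i,$$

with integer data and $\kappa_{ij}>0$.

Choose $M\ge2^{2^k}$, with $\log\log M$ polynomially bounded, that exceeds the following quantities: all $\sum_j\kappa_{ij}$ and $|c_i|$; all $(\ell_{ij}^Tx)^2+3$ with $\|x\|\le2^{2^k}$; the constants $K$ of the bridges below; and a sufficiently large absolute constant. The constants $K$ can be bounded beforehand, since the coefficients of type 2 are at most $1$.

By (8), there is a polynomially bounded $\nu$ for which

$$\sigma=\tan\epsilon_\nu\le\frac1{10M},\qquad\tau=\tan\epsilon_{\nu+4}\le\sigma^5 .$$

Put $\lambda=\tau^2$. Build a taut network providing these angles and $\epsilon_{\nu+5}$, and scale it up enough for the bridges below. Hold the point $X_0=\mathrm i(1-e^{\mathrm i\epsilon_{\nu+5}})$. Since $\epsilon_{\nu+5}=\tau^2(1+O(\tau))$, its first coordinate $y_0$ satisfies

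$$|y_0/\lambda-1|\le M\tau,\qquad\text{and}\qquad\|X_0\|\le2\lambda .$$

Add the sensors $X_1,\dots,X_N$. For each pair $(i,j)$, add sensors $S_{ij},S_{ij}',S_{ij}''$, with first coordinates $s_{ij},s_{ij}',s_{ij}''$. Join $S_{ij}''$ by a unit edge to an anchor at $(0,-1)$, which forces its second coordinate to be nonpositive. Finally, omitting terms with zero coefficients, add bridges for

$$\tau s_{ij}-s_{ij}'\ge0,\qquad\tau s_{ij}'-s_{ij}''\ge0,\qquad\sqrt{s_{ij}''}\pm\ell_{ij}^Ty\ge0, \tag{12}$$

$$\sigma y_0-c_iy_0-b_i^Ty-\sum_j\kappa_{ij}s_{ij}\ge0. \tag{13}$$

(a) In a feasible placement the taut part is fixed, so (12) and (13) hold by Lemma 6(a). Put $x=y/\lambda$. By (12),

$$s_{ij}\ge s_{ij}''/\tau^2\ge\lambda(\ell_{ij}^Tx)^2 .$$

Then (13) gives

$$f_i(x)\le\sigma y_0/\lambda+|c_i|\,|1-y_0/\lambda|\le2\sigma\le2^{-2^k}.$$

(b) Place $X_l$ at $(\lambda x_l,0)$. Writing $t=(\ell_{ij}^Tx)^2$, set

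$$s_{ij}=\lambda(t+3\sigma^2),\qquad s_{ij}'=\tau\lambda(t+2\sigma^2),\qquad s_{ij}''=\lambda^2(t+\sigma^2).$$

Give $S_{ij}$ and $S'_{ij}$ second coordinate $0$. Give $S_{ij}''$ second coordinate $-(s_{ij}'')^2$, which satisfies its edge to $(0,-1)$.

The table gives a lower bound on the left side of each inequality, and a number $\delta$ bounding the norms of its inputs.

| Inequality | Lower bound | $\delta$ |
|---|---|---|
| first in (12) | $\tau^3\sigma^2$ | $2M\tau^2$ |
| second in (12) | $\tau^4\sigma^2$ | $2M\tau^3$ |
| third in (12) | $\tau^2\sigma^2/(2\sqrt M)$ | $2M\tau^2$ |
| (13) | $\tau^2\sigma/2$ | $2M\tau^2$ |

For the last row, the left side of (13) is at least $\lambda\big(\sigma(1-M\tau)-M^2\tau-3M\sigma^2\big)$.

Since $\tau\le\sigma^5$ and $\sigma\le1/(10M)$, in every row $\delta\le1/M$ and the lower bound is at least $M\delta^2$. In the third row we also have $\|S_{ij}''\|\le2M\tau^4\le\delta^2$, and $\sqrt{s_{ij}''}$ is at least the stated lower bound. As $M\ge K$, Lemma 6(b) places the sensors of every bridge. ■

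To pass to exact feasibility we use two published facts.

- A convex quadratic function that is bounded below on a nonempty set defined by finitely many convex quadratic inequalities attains its infimum there [12].
- Consider an existential formula over $\Re$ with $N$ quantified variables and one free variable, whose polynomials have degree at most $2$ and integer coefficients of at most $L$ bits. It is equivalent to a quantifier-free formula whose polynomials have degree $2^{O(N)}$ and coefficients of $L2^{O(N)}$ bits [2, Theorem 14.16].

**Theorem 2** *The following problems are equivalent under polynomial-time many-one reductions.*

**(a)** *Given a rational system (11) of convex quadratic inequalities, decide whether it has a solution.*

**(b)** *Given a planar network with rational anchors and rational squared distances, decide whether $\upsilon_{\rm socp}=0$.*

**(c)** *Given such a network and a rational number $t$, decide whether $\upsilon_{\rm socp}\le t$.*

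**Proof.** Problem (b) is a special case of (c). The minimum in (3) is attained, so (c) asks whether the convex quadratic system

$$u_{ij}\ge0,\qquad u_{ij}\ge\|x_i-x_j\|^2-d_{ij}^2,\qquad\sum_{(i,j)\in\mathcal A}u_{ij}\le t$$

is feasible. It remains to reduce (a) to (b).

If (11) is infeasible, the first fact shows that

$$\gamma=\min\{\eta:\ f_i(x)\le\eta\ \ \forall i,\ \text{for some }x\}$$

exists and is positive. If (11) is feasible, let $R$ be the least squared norm of a solution. In each case the number in question is the endpoint of a half-line defined by an existential formula. By the second fact, it is a root of a nonzero integer polynomial whose degree and coefficient lengths are at most exponential in the input size.

Cauchy's bounds on roots now give a polynomially bounded $k$ such that $\gamma>2^{-2^k}$ in the first case, and $R\le2^{2^k}$ in the second. With this $k$, the network of Proposition 2 is feasible if and only if (11) is. ■

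The theorem also holds in every fixed dimension $d>2$. If the anchors lie in a plane, projecting the sensors onto that plane does not lengthen any edge.

## 8 Approximating the Optimal Value

The preceding results concern positions and exact decisions. We now turn to the task that numerical methods perform, which is to make the objective of (3) nearly optimal.

**Theorem 3** *Let $A$ be an integer matrix with $N$ nonzero entries and no zero row or column, and let $b$ be an integer vector. Suppose all entries of $A$ and $b$ have absolute value at most $H$. Let $H$, $R$ and $1/\epsilon$ be positive integers, and suppose that $Ax\le b$ has a solution with $\|x\|_\infty\le R$. Put $L=\log(2NHR/\epsilon)$.*

*In time $NL^{O(1)}$ we can construct a planar network with $O(N)$ edges, data of $O(L)$ bits and $\upsilon_{\rm socp}=0$, together with a tolerance $\xi\ge2^{-O(L)}$. From any placement whose objective value in (3) is at most $\xi$, a rescaling of coordinates gives $x$ with $Ax\le b+\epsilon\mathbf 1$.*

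**Proof.** Put

$$K=10^5(N+1)^6(H+1)^3,\qquad\lambda=\frac{\epsilon}{2KR^2},\qquad\xi=\frac{\lambda\epsilon}{2(H+1)} .$$

Introduce one sensor for each variable, and let $y$ be the vector of their first coordinates. Add an anchor at $(y_0,0)=(\lambda,0)$. For each row $a_i^T$ of $A$, add a bridge for

$$(b_i+\epsilon/2)\,y_0-a_i^Ty\ge0 .$$

All terms are of type 1, and the size bounds follow from the construction.

Given a solution $x$ with $\|x\|_\infty\le R$, place the variable sensors at $(\lambda x_l,0)$. With $\delta=\lambda R\le1/K$, each left side is at least $\lambda\epsilon/2=K\delta^2$. Lemma 6(b) gives $\upsilon_{\rm socp}=0$.

Conversely, suppose the objective value is at most $\xi$. By Lemma 6(a), $x=y/\lambda$ satisfies

$$a_i^Tx\le b_i+\epsilon/2+(H+1)\xi/\lambda=b_i+\epsilon .\qquad■$$

Suppose, then, that a method solves (3) in the plane in time $|\mathcal A|^c$, for some $c\ge1$, times a polynomial in the bit length of the individual data and in $\log(1/\xi)$. It would solve the linear systems above in time $N^cL^{O(1)}$. Any high-accuracy extension of network flow methods to the plane, of the kind asked for in [19, Section 12], would thus be an equally fast method for general sparse linear programming with bounded solutions.

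## 9 Future Directions

In Theorem 1(b), the free copy of the amplifier contains sensors that are not uniquely positioned. Does location remain hard when (2) has a unique solution and the distances are exact? Our constructions also depend on identities such as (4), which hold only in special position. What is the complexity of identifying the uniquely positioned sensors when the true positions are randomly perturbed, or when the edges are determined by a radio range? Finally, which checkable conditions on a network prevent the compounding of square roots seen in Section 2? Such conditions would show when the numerical test of [19] can be trusted.
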